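# Projects With Sequential Iteration: The Approximation Threshold Under Bounded Rework Probability

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The order in which the tasks of a development project are attempted determines how much work must be repeated. The numerical Design Structure Matrix (DSM) model describes this rework by a Markov chain. Banerjee, Carrillo and Paul showed that finding the sequence with the least expected completion time is NP-hard. In this paper, we ask how closely the optimum can be approached. Let $\rho(\beta)=\frac1\beta\ln\frac1{1-\beta}$.

First, using the recent Unique Games Theorem, we show for every fixed rational $\beta\in(0,1)$ that achieving any constant ratio below $\rho(\beta)$ is NP-hard. This holds even if all tasks take unit time and each triggers rework with total probability at most $\beta$. It follows that the unrestricted problem has no constant-factor approximation unless P = NP. Next, we give a deterministic polynomial-time algorithm with ratio $\min\{\rho(\lambda),1+\ln n\}+\varepsilon$, where $n$ is the number of tasks and $\lambda<1$ is the spectral radius of the probability matrix. The two results make $\rho(\beta)$ the exact approximation threshold when total rework probabilities are at most $\beta$. Finally, we show that sequencing by shortest expected time has worst-case ratio $1/(1-\beta)$ on that class.

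## 1. Introduction

In new product development, finishing one task often reveals that an earlier task must be done again. The repeated task may in turn invalidate others. A manager who chooses the order of the tasks is therefore also choosing which chains of rework can occur. Precedence-based tools such as PERT and CPM do not represent this effect. The numerical DSM model of Smith and Eppinger (1997) does, by attaching a probability of rework to each ordered pair of tasks.

The associated *DSM problem* is to find the sequence with the least expected completion time. Banerjee, Carrillo and Paul (2007) proved it NP-hard. They also found that a simple heuristic was usually very close to optimal on small random instances, and they posed the problem of finding good lower and upper bounds. Their results leave open whether near-optimal sequences can always be found efficiently.

We answer this question in terms of the function

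$$\rho(\beta)=\frac1\beta\ln\frac1{1-\beta}=\sum_{k\ge0}\frac{\beta^k}{k+1}=\int_0^1\frac{dx}{1-\beta x},\qquad \rho(0)=1 .$$

Fix a rational $\beta\in(0,1)$, and suppose that no task triggers rework with total probability above $\beta$. We show that every constant ratio above $\rho(\beta)$ is attainable in polynomial time, and that every constant ratio below it is NP-hard to attain. Since $\rho$ is unbounded, the general problem is hard to approximate within any constant. These hardness results use the Unique Games Theorem (OpenAI (2026)). The algorithm does not depend on that theorem. It comes with a lower bound, computed by one matrix inversion, that certifies the quality of its output.

Section 2 reviews earlier work. Section 3 describes the model and presents the lower bound, the hardness theorem and the matching algorithm. Section 4 gives a simple randomized heuristic with a guarantee and compares it with the shortest-time rule. Section 5 concludes. Most of the lemmas are proved in two appendices.

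## 2. Overview of the DSM Problem and Related Literature

Steward (1981) proposed recording the dependencies among design tasks in a square matrix. Smith and Eppinger (1997) added task times and rework probabilities, and evaluated a sequence through a reward Markov chain. Browning (2001) surveys applications. Later studies of related sequencing models, such as Cook and Coates (2016) and Yassine et al (2017), use genetic algorithms.

The closest earlier work is Banerjee et al (2007). Their Theorem 1 establishes NP-hardness by a reduction from minimum feedback arc set that uses both zero and very large task times. They also introduce the shortest expected processing time (SEPT) heuristic and a ratio variant (SEPTR), and test both on matrices with column sums bounded by $\beta=0.5$ or $\beta=0.9$. We know of no earlier approximation guarantee or inapproximability theorem for this model.

Our reduction also starts from feedback arc set, in the gap form due to Guruswami, Manokaran and Raghavendra (2008); see also Guruswami et al (2011). Their theorem assumes the Unique Games Conjecture of Khot (2002), which is proved in the preprint OpenAI (2026). A reader who prefers not to rely on that preprint may read our Theorem 1 as conditional on the conjecture. A remark in Appendix 1 rules out an approximation scheme without it.

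We borrow several other ideas. Charikar et al (2007) studied orderings of a digraph through the skew-symmetric part of its adjacency matrix. Our lower bound is, with task times as weights, the expected running time of the spanning tree algorithm of Wilson (1996). Weighted random priorities, and the entropy estimate behind our $1+\ln n$ bound, appear in the search trees of Seidel and Aragon (1996). Our deterministic algorithm uses a pessimistic estimator in the sense of Raghavan (1988).

## 3. Analysis of the DSM Problem

### 3.1 Problem Description

There is a set $V$ of $n$ tasks with expected times $t_v\ge0$, not all zero. The entry $p_{ij}$ of the matrix $P$ is the probability that task $i$ is repeated when task $j$ finishes. The diagonal of $P$ is zero, its column sums are at most 1, and all data are rational. We assume that the spectral radius $\lambda$ of $P$ is less than 1, so that rework terminates. If every column sum is at most $\beta$, then $\lambda\le\beta$.

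Given a sequence $\sigma$, let $S_v$ consist of $v$ and the tasks before it. The *stage* of $v$ starts with an execution of $v$. Whenever a task $j$ finishes, task $i\in S_v$ is executed next with probability $p_{ij}$. With the remaining probability the stage ends.

Put $Q=P^{\mathsf T}$, so that $Q(j,i)$ is the probability of moving from $j$ to $i$. For $S\subseteq V$, let $Q_S$ be the principal submatrix on $S$, and define

$$G_S=(I-Q_S)^{-1}=\sum_{k\ge0}Q_S^k,\qquad f(v,S)=\sum_{u\in S}G_S(v,u)\,t_u .$$

The expected stage time of $v$ is $f(v,S_v)$. The expected completion time is $C(\sigma)=\sum_v f(v,S_v)$, and its minimum is denoted OPT.

### 3.2 A Walk Formulation and a Lower Bound

Give a walk $\omega=(v_0,\dots,v_k)$, $k\ge0$, the weight

$$\mu(\omega)=Q(v_0,v_1)\cdots Q(v_{k-1},v_k)\,t_{v_k}.$$

Then $f(v,S)$ is the total weight of the walks that start at $v$ and stay in $S$. In particular it is nondecreasing in $S$, and

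$$C(\sigma)=\sum_\omega\mu(\omega)\,\mathbf 1[\text{no task of }\omega\text{ comes after }v_0\text{ in }\sigma].\tag{1}$$

For $x,v\in S$, the ratio $G_S(x,v)/G_S(v,v)$ is the probability that the chain started at $x$ reaches $v$ within $S$. Splitting walks at their first visit to $v$ gives

$$G_S(x,y)-G_{S-v}(x,y)=\frac{G_S(x,v)}{G_S(v,v)}\,G_S(v,y)\qquad(x,y,v\in S),\tag{2}$$

where $G_{S-v}$ is extended by zeros. Neither (1) nor (2) requires the diagonal of $Q$ to vanish.

Define

$$g_v=G_V(v,v),\qquad w_v=g_vt_v,\qquad W=\sum_v w_v .$$

Since $G_V(v,u)\le g_u$, we always have $f(v,S)\le W$.

**Lemma 1.** *Every sequence satisfies $C(\sigma)\ge W$.*

**Proof:** Apply (2) with $x=y=u$ and $S=S_v$, and sum over the tasks $v$ with $u\in S_v$. The left sides telescope to $g_u$, and each ratio is at most 1. Hence $g_u\le\sum_{v:\,u\in S_v}G_{S_v}(v,u)$. Multiply by $t_u$ and sum over $u$. Q.E.D.

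**Example.** Banerjee et al (2007) consider two tasks with times 3 and 4, and with $p_{12}=0.6$ and $p_{21}=0.4$. Here $W=7/0.76\approx9.21$. The two sequences have expected completion times of about 10.63 and 10.05.

### 3.3 Complexity of Approximating the DSM Problem

**Theorem 1.** *Fix a rational $\beta\in(0,1)$ and $\varepsilon>0$. Given the Unique Games Theorem, it is NP-hard to distinguish DSM instances with*

$$\mathrm{OPT}\le(1+\varepsilon)\,n\qquad\text{from those with}\qquad \mathrm{OPT}\ge(\rho(\beta)-\varepsilon)\,n .$$

*This holds even when all task times equal 1, all row and column sums of $P$ are at most $\beta$, and all probabilities are multiples of $1/n^2$.*

**Proof:** We start from the following result.

**Fact 1** (Guruswami et al (2008, 2011), together with OpenAI (2026)). *For every fixed $\gamma>0$, given a digraph with nonnegative arc weights of total 1, it is NP-hard to distinguish two cases:*

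- *(yes) some ordering of the vertices directs weight at least $1-\gamma$ forward;*
- *(no) every ordering directs weight at most $\frac12+\gamma$ forward.*

The idea is to let one rework transition consist of two steps of a random walk on the digraph. In the yes case a good sequence avoids nearly all rework. In the no case, reversing the second step hardly changes the cost of any sequence. The reversal produces a positive semidefinite matrix, for which every sequence is expensive.

**Definition:** Let $M$ be an $n\times n$ doubly stochastic matrix, and let $X_0,X_1,\dots$ be its Markov chain with $X_0$ uniform. For a sequence $\sigma$ of the states, put

$$\operatorname{back}(M,\sigma)=\Pr[X_1\text{ comes before }X_0],$$

$$A(M,\sigma)=\sum_{k\ge0}\beta^k\Pr[\text{none of }X_1,\dots,X_k\text{ comes after }X_0].\tag{3}$$

By (1), $A(M,\sigma)$ is the average stage time for unit task times and $Q=\beta M$.

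**Lemma 2.** *Fix $\delta\in(0,\frac14)$. Given a rational doubly stochastic matrix $H$ with zero diagonal and all entries at most $\delta$, it is NP-hard to distinguish two cases:*

- *(yes) $\operatorname{back}(H,\sigma)\le\delta$ for some $\sigma$;*
- *(no) $|\operatorname{back}(H,\sigma)-\frac12|\le\delta$ for every $\sigma$.*

**Lemma 3.** *In the no case of Lemma 2, every $\sigma$ satisfies*

$$|A(H^2,\sigma)-A(HH^{\mathsf T},\sigma)|\le\frac{6\delta}{(1-\beta)^2}.$$

**Lemma 4.** *For every $n\times n$ doubly stochastic matrix $H$ and every $\sigma$,*

$$A(HH^{\mathsf T},\sigma)\ge\rho(\beta)-\frac1{n(1-\beta)}.$$

These lemmas are proved in Appendix 1. Take $H$ from Lemma 2, with a rational $\delta\le\varepsilon(1-\beta)^2/9$. Form $Q$ from $R=\beta H^2$ by setting the diagonal to zero and rounding each other entry down to a multiple of $1/n^2$. With unit times, $P=Q^{\mathsf T}$ is an instance of the required form.

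The entries of $H$ are at most $\delta$, so $H^2(x,x)\le\delta$ and $1/n\le\delta$. Thus $R-Q$ is nonnegative with row sums at most $2\delta$. For each $S$,

$$(I-R_S)^{-1}-(I-Q_S)^{-1}=(I-Q_S)^{-1}(R_S-Q_S)(I-R_S)^{-1},$$

and both inverses are nonnegative with row sums at most $1/(1-\beta)$. Therefore

$$A(H^2,\sigma)-\frac{2\delta}{(1-\beta)^2}\le\frac{C(\sigma)}n\le A(H^2,\sigma).\tag{4}$$

In the yes case, choose $\sigma$ with $\operatorname{back}(H,\sigma)\le\delta$. Two consecutive steps of $H$ both move to later tasks with probability at least $1-2\delta$. Each probability in (3) with $M=H^2$ and $k\ge1$ is then at most $2\delta$. Hence

$$C(\sigma)/n\le1+2\delta/(1-\beta)\le1+\varepsilon .$$

In the no case, (4) and Lemmas 3 and 4 show that every $\sigma$ has

$$C(\sigma)/n\ge\rho(\beta)-9\delta/(1-\beta)^2\ge\rho(\beta)-\varepsilon .$$

Q.E.D.

### 3.4 A Matching Approximation Algorithm

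The next theorem holds for arbitrary task times and needs no complexity assumption.

**Theorem 2.** *Every DSM instance with spectral radius $\lambda<1$ satisfies*

$$W\le\mathrm{OPT}\le\min\{\rho(\lambda),\,1+\ln n\}\,W .$$

*Moreover, a deterministic algorithm, running in time polynomial in the input length and $1/\varepsilon$, finds a sequence with*

$$C(\sigma)\le\big(\min\{\rho(\lambda),\,1+\ln n\}+\varepsilon\big)\,W .$$

**Proof:** We fill the sequence from the last position to the first. The choices are guided by a potential that bounds the cost of the tasks not yet placed.

**Definition:** A *rate vector* is a vector $r\ge0$ with $r_v>0$ exactly when $t_v>0$. Put $c_v=g_vr_v$. For a walk $\omega=(v_0,\dots,v_k)$ from a task $v$ with $t_v>0$, let

$$\ell(\omega)=c_v+\sum_{i:\,v_i\ne v}r_{v_i}.$$

For $S\subseteq V$, define

$$\Phi_v(S)=\sum_{\omega\text{ from }v\text{ within }S}\mu(\omega)\,\frac{c_v}{\ell(\omega)},\qquad \Phi(S)=\sum_v\Phi_v(S),$$

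with $\Phi_v(S)=0$ if $t_v=0$ or $v\notin S$. The sums converge because $c_v\le\ell(\omega)$.

**Lemma 5.** *For every rate vector and every $S$,*

$$\sum_{u\in S}c_u\big[f(u,S)+\Phi(S-u)-\Phi(S)\big]\le0 .$$

**Lemma 6.** *(a) If $r=t$, then $\Phi(V)\le(1+\ln n)W$.*

*(b) Let $\lambda<b<1$, $\pi=(bI-P)^{-1}\mathbf 1$ and $\eta=(bI-Q)^{-1}\mathbf 1$. If $r_v=t_v\pi_v/(g_v\eta_v)$ for all $v$, then $\Phi(V)\le\rho(b)W$.*

**Lemma 7.** *Given a rational rate vector and an integer $K\ge1$, the value $\Phi(S)$ can be computed to within $W/K$ in time polynomial in $K$ and the length of the data.*

These lemmas are proved in Appendix 2. We may assume that $1/\varepsilon$ is an integer.

By Lemma 5, every nonempty $S$ contains a task $u$ with $f(u,S)+\Phi(S-u)\le\Phi(S)$. (If all times in $S$ are zero, all three terms vanish.) The algorithm starts with $S=V$ and repeats two steps until $S$ is empty.

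1. For each $u\in S$, compute $f(u,S)+\Phi(S-u)$ to within $\varepsilon W/(4n)$.
2. Put a task with the smallest computed value in position $|S|$, and remove it from $S$.

The chosen task has stage time $f(u,S)\le\Phi(S)-\Phi(S-u)+\varepsilon W/(2n)$. Summing over the $n$ rounds gives

$$C(\sigma)\le\Phi(V)+\varepsilon W/2 .\tag{5}$$

It remains to choose $b$. Let $b$ be the first of the numbers $1-(1+\varepsilon/2)^{-j}$, $j=1,2,\dots$, that exceeds $\lambda$. Each candidate can be tested exactly, since $b>\lambda$ if and only if $bI-Q$ is invertible and $(bI-Q)^{-1}\mathbf 1$ is positive.

The number $1/(1-\lambda)$ is an eigenvalue of $G_V$, whose entries have polynomial bit length. So only polynomially many candidates are tested, each of polynomial bit length. The power series of $\rho$ gives $\rho'(x)\le1/(1-x)$, and hence

$$\rho(b)-\rho(\lambda)\le\ln\frac{1-\lambda}{1-b}\le\frac\varepsilon2 .$$

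Run the algorithm with both rate vectors of Lemma 6 and keep the better sequence. By (5), it satisfies the stated bound. Letting $\varepsilon\to0$ gives the upper bound on OPT, and Lemma 1 gives the lower bound. Q.E.D.

**Corollary.** *Given the Unique Games Theorem, the following statements hold.*

1. *Fix a rational $\beta\in(0,1)$. On instances with column sums at most $\beta$, every constant ratio above $\rho(\beta)$ is attainable in polynomial time, and every constant ratio below $\rho(\beta)$ is NP-hard to attain. The same is true on instances with spectral radius at most $\beta$.*
2. *With no fixed bound $\beta$, the DSM problem is NP-hard to approximate within any constant factor, even for unit task times.*

**Proof:** The cost of a given sequence can be computed exactly in polynomial time. An algorithm with ratio $\alpha<\rho(\beta)$ therefore separates the cases of Theorem 1 once $\alpha(1+\varepsilon)<\rho(\beta)-\varepsilon$. Theorem 2 supplies the ratios above $\rho(\beta)$, because $\rho$ is increasing. Part 2 follows since $\rho(\beta)\to\infty$ as $\beta\to1$. Q.E.D.

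## 4. Computational Issues

### 4.1 A Heuristic With a Guarantee

If a guarantee in expectation is enough, the potential need not be evaluated. The following rule solves two linear systems and sorts once.

1. Choose $b$ with $\lambda<b<1$. Solve $(bI-P)\pi=\mathbf 1$ and $(bI-P^{\mathsf T})\eta=\mathbf 1$.
2. Give task $v$ the index $c_v=t_v\pi_v/\eta_v$.
3. Draw independent exponential random variables $E_v$ of mean 1, and sequence the tasks in increasing order of $c_v/E_v$.

A task tends to be placed late if it is long or is often the target of rework (large $\pi_v$). It tends to be placed early if it causes much rework (large $\eta_v$).

**Proposition 1.** *The random sequence produced by this rule satisfies $\mathbb E\,C(\sigma)\le\rho(b)W\le\rho(b)\,\mathrm{OPT}$.*

**Proof:** Tasks of zero time come first, and their stages cost nothing. Read the rest of the sequence backward. By the memoryless property, when the unplaced set is $S$, the next task is $u$ with probability $c_u/\sum_{v\in S}c_v$. By Lemma 5 and induction on $|S|$, the expected total stage time of the tasks in $S$ is at most $\Phi(S)$. Now apply Lemmas 6(b) and 1. Q.E.D.

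### 4.2 Comparison With the SEPT Rule

Banerjee et al (2007) suggested SEPT as a starting point for upper bounds. Its worst case can be found exactly.

**Proposition 2.** *On instances with column sums at most $\beta<1$, the supremum of $C(\mathrm{SEPT})/\mathrm{OPT}$ is $1/(1-\beta)$.*

**Proof:** Under SEPT, each task executed in the stage of $v$ has expected time at most $t_v$. The expected number of executions in the stage is at most $1/(1-\beta)$. Since $\mathrm{OPT}\ge\sum_vt_v$, the upper bound follows.

For the lower bound, let $t_i=1+i/n^2$ and $p_{i-1,i}=\beta$, with all other probabilities zero. SEPT chooses $1,2,\dots,n$, at cost at least $\sum_{k=1}^n(1-\beta^k)/(1-\beta)$. The reverse sequence has no rework and costs at most $n+1$. Let $n\to\infty$. Q.E.D.

Table 1 evaluates the two formulas. Its entries are worst-case ratios, not experimental results.

**Table 1: Worst-Case Ratios When Column Sums Are at Most $\beta$**

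| $\beta$ | Threshold $\rho(\beta)$ | SEPT |
|---|---|---|
| 0.25 | 1.151 | 1.333 |
| 0.50 | 1.386 | 2 |
| 0.90 | 2.558 | 10 |
| 0.99 | 4.652 | 100 |

The Corollary applies to every polynomial-time rule, including SEPTR. Unless P = NP, the average gap of 1% reported for that heuristic cannot extend to all instances at the tested values of $\beta$.

## 5. Conclusions

We have strengthened the NP-hardness of the DSM problem to an exact approximation threshold, with the hardness side resting on the Unique Games Theorem. When each task triggers rework with total probability at most a fixed $\beta<1$, the threshold is $\rho(\beta)$. Unit task times already give the hardest case. The quantity $W$ gives managers a lower bound against which any proposed sequence can be measured, and the optimum never exceeds $\rho(\lambda)W$.

One question we have not settled is the best ratio as a function of $n$ alone. Our results exclude every constant and attain $1+\ln n+\varepsilon$. An asymptotically better guarantee would need a lower bound stronger than $W$. To see this, take unit times and $p_{ij}=\beta/(n-1)$ for $i\ne j$, with $\beta=1-(\ln n)/n$. Then $W=\operatorname{tr}G_V\le n+n/\ln n$, while every sequence costs

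$$\sum_{k=0}^{n-1}\frac1{1-\beta k/(n-1)}\ge(n-1)\rho(\beta)=(1-o(1))\,n\ln n .$$

It would also be useful to test the rule of Section 4.1 on industrial matrices.

## Appendix 1: Proofs of Lemmas 2, 3 and 4

### Proof of Lemma 2

Take an instance of Fact 1 with $N$ vertices and small $\gamma$.

*Removing loops and weights.* Loops are never forward. If they weigh more than $\gamma$, the instance is a no instance, and we replace it by a directed 2-cycle. Otherwise we delete them. Next replace each arc of weight $q$ by $\lfloor q\lceil N^2/\gamma\rceil\rfloor$ parallel arcs. Deleting the loops and rounding change the forward fraction of each ordering by $O(\gamma)$.

After renaming $\gamma$, we may therefore assume that the input is a loopless multigraph with a polynomial number $m$ of arcs. We take $\gamma\le\delta/3$.

*Balancing the degrees.* Let $U$ be the set of vertices whose out-degree exceeds their in-degree, and let $e$ be the total excess. Then $e$ is the number of arcs leaving $U$ minus the number entering it. Placing $U$ first, and ordering each side at random, directs $(m+e)/2$ arcs forward on average.

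So if $e>2\gamma m$, the instance is a yes instance, and we replace it by a directed cycle of length $\lceil1/\gamma\rceil$. Otherwise we add $e$ arcs, from vertices of excess in-degree to vertices of $U$, so that all in-degrees and out-degrees agree. No loops are created.

In the yes case, some ordering now has backward fraction at most $3\gamma$. In the no case, every ordering has backward fraction at least $(\frac12-\gamma)/(1+2\gamma)\ge\frac12-2\gamma$.

*Copying the vertices.* Discard isolated vertices. Let $a(x,y)$ be the number of arcs from $x$ to $y$, let $d(x)$ be the common in- and out-degree of $x$, and let $s=\lceil1/\delta\rceil$. Replace each $x$ by $s\,d(x)$ copies. For copies $x'$ of $x$ and $y'$ of $y$, put

$$H(x',y')=\frac{a(x,y)}{s\,d(x)\,d(y)} .$$

This matrix is doubly stochastic, has zero diagonal, and has entries at most $1/s\le\delta$. One step of its chain from a uniform start amounts to choosing a uniform arc and then a uniform copy of each endpoint.

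Consequently $\min_\sigma\operatorname{back}(H,\sigma)$ equals the least backward fraction in the multigraph. For one inequality, keep the copies of each vertex together. For the other, restrict $\sigma$ to one independent uniform copy of each vertex. The expected backward fraction of the resulting ordering is $\operatorname{back}(H,\sigma)$.

This proves the yes case, and shows that $\operatorname{back}(H,\sigma)\ge\frac12-\delta$ for all $\sigma$ in the no case. Reversing $\sigma$ gives $\operatorname{back}(H,\sigma)\le\frac12+\delta$. Q.E.D.

### Proof of Lemma 3

Put $\Delta=(H-H^{\mathsf T})/n$. For real functions $\varphi,\theta$ on the states, let

$$\Lambda(\varphi,\theta)=\sum_{x,y}\Delta(x,y)\,\mathbf 1[\varphi(x)>\theta(y)].$$

**Claim 1:** *If $\varphi$ and $\theta$ have no value in common, then $|\Lambda(\varphi,\theta)|\le6\delta$.*

**Proof of Claim 1:** If $\chi$ is injective and $\sigma$ lists the states by increasing $\chi$, then $\Lambda(\chi,\chi)=2\operatorname{back}(H,\sigma)-1$. Hence $|\Lambda(\chi,\chi)|\le2\delta$. The same bound holds for every $\chi$: break ties at random, and note that tied pairs contribute zero on average because $\Delta$ is skew-symmetric.

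Skew-symmetry also gives $\sum_{x,y}\Delta(x,y)=0$ and

$$\Lambda(\theta,\varphi)=-\sum_{x,y}\Delta(x,y)\big(1-\mathbf 1[\varphi(x)>\theta(y)]\big)=\Lambda(\varphi,\theta).$$

Now let $\chi(x)$ equal $\varphi(x)$ or $\theta(x)$ according to independent fair coins. Since $\Delta$ has zero diagonal,

$$4\,\mathbb E\,\Lambda(\chi,\chi)=\Lambda(\varphi,\varphi)+\Lambda(\theta,\theta)+2\Lambda(\varphi,\theta).$$

Thus $2|\Lambda(\varphi,\theta)|\le8\delta+2\delta+2\delta$, which proves the claim.

Fix $\sigma$ and $k\ge1$. Consider a chain $Y_0,\dots,Y_{2k}$ with uniform start, in which each step uses a prescribed one of $H$ and $H^{\mathsf T}$. Let $\mathcal E$ be the event that none of $Y_2,Y_4,\dots,Y_{2k}$ comes after $Y_0$.

**Claim 2:** *Changing one step from $H$ to $H^{\mathsf T}$ changes $\Pr[\mathcal E]$ by at most $6\delta$.*

**Proof of Claim 2:** Suppose the step leads from $Y_{i-1}$ to $Y_i$. The state $Y_{i-1}$ is uniform. Given $Y_{i-1}=x$ and $Y_i=y$, the initial part $(Y_0,\dots,Y_{i-1})$ and the final part $(Y_i,\dots,Y_{2k})$ are independent. Their laws depend only on $x$ and on $y$ respectively, and not on the matrix used at step $i$.

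Independently sample an initial part for every $x$ and a final part for every $y$. Define two functions from these samples.

- Let $\varphi(x)$ be the position of $Y_0$ in $\sigma$ plus $\frac12$ if no even-indexed state of the initial part comes after $Y_0$. Otherwise let $\varphi(x)=0$.
- Let $\theta(y)\in\{1,\dots,n\}$ be the largest position of an even-indexed state of the final part.

The joined walk lies in $\mathcal E$ exactly when $\varphi(x)>\theta(y)$. The two probabilities of $\mathcal E$ therefore differ by $\mathbb E\,\Lambda(\varphi,\theta)$, and Claim 1 applies.

Start with $H$ at every step, and switch the $k$ even-numbered steps one at a time. The $k$th probabilities in (3) for $H^2$ and $HH^{\mathsf T}$ then differ by at most $6k\delta$. Finally, $\sum_k6k\delta\beta^k\le6\delta/(1-\beta)^2$. Q.E.D.

### Proof of Lemma 4

Use unit times and $Q=\beta HH^{\mathsf T}$. Every $I-Q_S$ is symmetric and positive definite. Put $F(S)=\sum_{x,y\in S}G_S(x,y)$. Summing (2) over $x$ and $y$, and using symmetry, gives

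$$F(S)-F(S-v)=\frac{f(v,S)^2}{G_S(v,v)}\le f(v,S)^2 .$$

Let $T$ be any set of $k\ge1$ tasks, not necessarily an initial segment of $\sigma$. Inserting its elements in the order $\sigma$, we obtain

$$F(T)\le\sum_{v\in T}f(v,T\cap S_v)^2\le\sum_{v\in T}f(v,S_v)^2.\tag{6}$$

The entries of $H^{\mathsf T}\mathbf 1_T$ sum to $k$, so $\|H^{\mathsf T}\mathbf 1_T\|^2\ge k^2/n$. By the Cauchy–Schwarz inequality,

$$k^2\le\big(\mathbf 1^{\mathsf T}G_T\mathbf 1\big)\big(\mathbf 1^{\mathsf T}(I-Q_T)\mathbf 1\big)\le F(T)\,\big(k-\beta k^2/n\big).\tag{7}$$

Let $f_1\le\dots\le f_n$ be the stage times in sorted order, and put $h_j=1/(1-\beta(j-1)/n)$ for $1\le j\le n+1$. Direct calculation gives $jh_{j+1}-(j-1)h_j=h_jh_{j+1}$. Apply (6) and (7) to the $k$ tasks with the smallest stage times:

$$\sum_{j\le k}f_j^2\ge kh_{k+1}=\sum_{j\le k}h_jh_{j+1}\ge\sum_{j\le k}h_j^2\qquad(1\le k\le n).$$

The numbers $1/(f_j+h_j)$ are positive and nonincreasing in $j$. Summation by parts therefore yields

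$$\sum_{j=1}^n(f_j-h_j)=\sum_{j=1}^n\frac{f_j^2-h_j^2}{f_j+h_j}\ge0 .$$

Consequently

$$nA(HH^{\mathsf T},\sigma)\ge\sum_{j=1}^nh_j\ge\sum_{j=1}^nh_{j+1}-\frac1{1-\beta}\ge n\int_0^1\frac{dx}{1-\beta x}-\frac1{1-\beta}.$$

The integral equals $\rho(\beta)$. Q.E.D.

**Remark.** Without the Unique Games Theorem, the copying step still shows that the unit-time problem has no polynomial-time approximation scheme unless P = NP.

Take a loopless multigraph with $m$ arcs and least backward fraction $\phi$. Replace each vertex $x$ by $d(x)$ unit-time tasks, where $d(x)$ is now the total degree, and put $Q(x',y')=\beta a(x,y)/(d(x)d(y))$. Then $n=2m$, and the row sums of $Q$ are at most $\beta$.

As in Lemma 2, the least possible contribution of one-step walks to (1) is $\beta m\phi$. Longer walks contribute at most $n\beta^2/(1-\beta)$. Thus $\mathrm{OPT}/n=1+\beta\phi/2+O(\beta^2)$, and a $(1+\beta^2)$-approximation determines $1-\phi\ge\frac12$ to within $O(\beta)$. For small fixed $\beta$, this approximates maximum acyclic subgraph within a constant factor better than $14/15$, which is NP-hard (Austrin et al (2015)).

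## Appendix 2: Proofs of Lemmas 5, 6 and 7

### Proof of Lemma 5

Fix $v\in S$ with $t_v>0$. Sums over $\omega$ below range over the walks from $v$ within $S$. Let $N_u(\omega)$ be the number of visits of $\omega$ to $u$. We claim that, for $u\in S-v$,

$$\sum_\omega\mu(\omega)\frac{c_v}{\ell(\omega)}N_u(\omega)\le g_u\big[\Phi_v(S)-\Phi_v(S-u)\big].\tag{8}$$

The left side is a sum over walks with one marked visit to $u$. Cut out the closed walk between the first visit to $u$ and the marked visit. What remains is a walk $\omega'$ that visits $u$, has the same endpoints as $\omega$, and satisfies $\ell(\omega')\le\ell(\omega)$.

The weight $\mu(\omega)$ is $\mu(\omega')$ times the probability of the closed walk. The two pieces determine the marked walk. The probabilities of all closed walks at $u$ within $S$, including the trivial one, sum to $G_S(u,u)\le g_u$. Since the walks that visit $u$ contribute exactly $\Phi_v(S)-\Phi_v(S-u)$ to $\Phi_v(S)$, inequality (8) follows.

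Multiply (8) by $r_u$, sum over $u\in S-v$, and add $c_v\Phi_v(S)$ to both sides. On the left, the multiplier of $\mu(\omega)c_v/\ell(\omega)$ becomes $c_v+\sum_{u\ne v}r_uN_u(\omega)=\ell(\omega)$. As $\Phi_v(S-v)=0$, we obtain

$$c_vf(v,S)\le\sum_{u\in S}c_u\big[\Phi_v(S)-\Phi_v(S-u)\big].$$

This also holds when $t_v=0$, since both sides then vanish. Sum over $v\in S$. Q.E.D.

### Proof of Lemma 6

**(a)** Here $c_v=w_v$. Fix $v$ with $t_v>0$, and run the chain $X_0=v,X_1,\dots$ with matrix $Q$ until it stops. Let $T_k$ be the sum of $t_{X_i}$ over the indices $i\le k$ with $X_i\ne v$, and let $T$ be its final value. Then

$$\Phi_v(V)=w_v\,\mathbb E\sum_k\frac{t_{X_k}}{w_v+T_k}.$$

The terms with $X_k=v$ have expected total at most $g_vt_v/w_v=1$. Each other term satisfies

$$\frac{T_k-T_{k-1}}{w_v+T_k}\le\ln\frac{w_v+T_k}{w_v+T_{k-1}},$$

so these terms total at most $\ln((w_v+T)/w_v)$. Moreover $\mathbb E\,T=\sum_{u\ne v}G_V(v,u)t_u\le W-w_v$. Two applications of Jensen's inequality give

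$$\Phi(V)\le\sum_{v:\,t_v>0}w_v\Big(1+\ln\frac W{w_v}\Big)\le(1+\ln n)\,W .$$

**(b)** The Neumann series shows that $\pi$ and $\eta$ are positive, so $r$ is a rate vector. For $s\ge0$, let $z_u=e^{-sr_u}$ and $Z=\operatorname{diag}(z_u)$.

**Claim 3:** *For every $v$ with $t_v>0$,*

$$\sum_{\omega\text{ from }v}\mu(\omega)e^{-s\ell(\omega)}\le\big[(Z^{-1}-Q)^{-1}t\big]_v .$$

**Proof of Claim 3:** Discount each visit to a task $u\ne v$ by the factor $z_u$. Let $q$ be the total discounted probability of the walks from $v$ that end at their first return to $v$. Let $\kappa$ be the total discounted weight of the walks from $v$ that do not return, including the trivial walk. Without discounting, the return probability is $1-1/g_v$, so $1/(1-q)\le g_v$.

Split each walk at its returns to $v$. The left side of the claim equals $z_v^{g_v}\kappa/(1-q)$. The right side equals

$$\Big[\sum_{k\ge0}(ZQ)^kZt\Big]_v=\sum_{\omega\text{ from }v}\mu(\omega)\prod_iz_{v_i}=\frac{z_v\kappa}{1-z_vq}.$$

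Let $J$ be geometric on $\{1,2,\dots\}$ with mean $1/(1-q)$. Since $z_v\le1$, Jensen's inequality gives

$$z_v^{g_v}\le z_v^{\mathbb EJ}\le\mathbb E\,z_v^J=\frac{(1-q)z_v}{1-z_vq},$$

which proves the claim.

Because $1/\ell=\int_0^\infty e^{-s\ell}ds$ and all terms are nonnegative, Claim 3 implies

$$\Phi(V)\le\int_0^\infty c^{\mathsf T}(Z^{-1}-Q)^{-1}t\;ds.\tag{9}$$

The rates were chosen to make the integrand a quadratic form. Let

$$D=\operatorname{diag}\big(\sqrt{\pi_v/\eta_v}\big),\qquad B=DQD^{-1},\qquad y=Dt .$$

Then $c=Dy$, so the integrand in (9) equals $y^{\mathsf T}(Z^{-1}-B)^{-1}y$.

We next bound the norm of $B$ by Schur's test. We have $Q\eta\le b\eta$ and $Q^{\mathsf T}\pi\le b\pi$. The positive vector $\zeta_v=\sqrt{\pi_v\eta_v}$ therefore satisfies $B\zeta\le b\zeta$ and $B^{\mathsf T}\zeta\le b\zeta$. Hence $B^{\mathsf T}B\zeta\le b^2\zeta$. As $B^{\mathsf T}B$ is entrywise nonnegative, its spectral radius is at most $b^2$, so $\|B\|_2\le b$.

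Put $\xi=(Z^{-1}-B)^{-1}y$, and let $L=Z^{-1}-bI$, a positive diagonal matrix. Then $y^{\mathsf T}\xi=\xi^{\mathsf T}(Z^{-1}-B)\xi\ge\xi^{\mathsf T}L\xi$. Completing the square gives

$$y^{\mathsf T}\xi\le2y^{\mathsf T}\xi-\xi^{\mathsf T}L\xi\le y^{\mathsf T}L^{-1}y=\sum_{v:\,t_v>0}\frac{y_v^2}{e^{sr_v}-b}.$$

Finally, for $t_v>0$,

$$\int_0^\infty\frac{ds}{e^{sr_v}-b}=\sum_{k\ge0}\frac{b^k}{(k+1)r_v}=\frac{\rho(b)}{r_v},\qquad\frac{y_v^2}{r_v}=g_vt_v=w_v .$$

Substituting in (9) gives $\Phi(V)\le\rho(b)W$. Q.E.D.

### Proof of Lemma 7

Fix $v\in S$ with $t_v>0$. Integrating term by term,

$$\Phi_v(S)=\int_0^1\psi(z)\,dz,\qquad\text{where}\quad\psi(z)=\sum_{\omega\text{ from }v\text{ within }S}\mu(\omega)\,z^{\ell(\omega)/c_v-1}.$$

The function $\psi$ is nondecreasing, with $0\le\psi\le f(v,S)\le W$. Its average over the points $z=j/(2nK)$, $1\le j\le2nK$, is therefore within $W/(2nK)$ of the integral.

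To evaluate $\psi(z)$, let $Y$ be the diagonal matrix on $S$ with $Y_{vv}=1$ and $Y_{uu}=z^{r_u/c_v}$ for $u\ne v$. Then

$$\psi(z)=\big[(I-YQ_S)^{-1}Yt_S\big]_v .$$

While the entries of $Y$ lie in $[0,1]$, the derivative of this expression with respect to $Y_{uu}$ lies between 0 and

$$\sum_\omega\mu(\omega)N_u(\omega)=G_S(v,u)f(u,S)\le g_uW .$$

Replace each $Y_{uu}$ by a rational in $[0,1]$ within $1/(2nK\sum_xg_x)$ of it. This requires computing logarithms and exponentials to polynomially many bits, and it changes $\psi(z)$ by at most $W/(2nK)$. The resulting rational linear system can be solved exactly.

The total error in $\Phi_v(S)$ is thus at most $W/(nK)$. Summing over $v$ proves the lemma. Q.E.D.

## References

Austrin, P., Manokaran, R. and Wenner, C. (2015). On the NP-hardness of approximating ordering-constraint satisfaction problems. *Theory of Computing*, 11(10), 257–283.

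Banerjee, A., Carrillo, J. E. and Paul, A. (2007). Projects with sequential iteration: models and complexity. *IIE Transactions*, 39(5), 453–463.

Browning, T. R. (2001). Applying the design structure matrix to system decomposition and integration problems: a review and new directions. *IEEE Transactions on Engineering Management*, 48(3), 292–306.

Charikar, M., Makarychev, K. and Makarychev, Y. (2007). On the advantage over random for maximum acyclic subgraph. *Proceedings of FOCS 2007*.

Cook, I. and Coates, G. (2016). Optimising the time-based design structure matrix using a divide and hybridise algorithm. *Journal of Engineering Design*, 27.

Guruswami, V., Håstad, J., Manokaran, R., Raghavendra, P. and Charikar, M. (2011). Beating the random ordering is hard: every ordering CSP is approximation resistant. *SIAM Journal on Computing*, 40(3), 878–914.

Guruswami, V., Manokaran, R. and Raghavendra, P. (2008). Beating the random ordering is hard: inapproximability of maximum acyclic subgraph. *Proceedings of FOCS 2008*, 573–582.

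Khot, S. (2002). On the power of unique 2-prover 1-round games. *Proceedings of STOC 2002*, 767–775.

OpenAI (2026). The Unique Games Theorem. Preprint dated September 23, 2026, github.com/openai/math.

Raghavan, P. (1988). Probabilistic construction of deterministic algorithms: approximating packing integer programs. *Journal of Computer and System Sciences*, 37(2), 130–143.

Seidel, R. and Aragon, C. R. (1996). Randomized search trees. *Algorithmica*, 16, 464–497.

Smith, R. P. and Eppinger, S. D. (1997). A predictive model of sequential iteration in engineering design. *Management Science*, 43(8), 1104–1120.

Steward, D. V. (1981). The design structure system: a method for managing the design of complex systems. *IEEE Transactions on Engineering Management*, 28(3), 71–74.

Wilson, D. B. (1996). Generating random spanning trees more quickly than the cover time. *Proceedings of STOC 1996*, 296–303.

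Yassine, A. A., Mostafa, O. and Browning, T. R. (2017). Scheduling multiple, resource-constrained, iterative, product development projects with genetic algorithms. *Computers & Industrial Engineering*, 107, 39–56.
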